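# The Oracle Complexity of Log-Concave Sampling with Hessians: A Reduction to Optimization and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order optimization methods avoid polynomial dependence on the condition number, and their oracle complexity is known. We determine the corresponding complexity for sampling. Let $f:\mathbb R^d\to\mathbb R$ be $1$-strongly convex and $\kappa$-smooth, with a known minimizer and an $M$-Lipschitz Hessian. For every sufficiently small fixed $\varepsilon$, sampling from $e^{-f}$ to Wasserstein error $\varepsilon\sqrt d$ takes
$$\widetilde\Theta\big(\min\{\sqrt\kappa,\ (M\sqrt d)^{2/7}\}\big)$$
second-order queries, whenever this minimum lies between a constant and $(d/\log d)^{1/3}$. In particular, for $M=1$ and polynomially large $\kappa\ge d^{2/7}$, the complexity is $d^{1/7}$ up to logarithms. We prove the analogous result for oracles of every higher order. The upper bound follows from a general reduction: sampling to this accuracy needs only $\mathrm{poly}(\log\kappa,1/\varepsilon)$ convex minimizations and Hessian evaluations, in any dimension.

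## 1 Introduction

*Log-concave sampling* is a basic task in Bayesian inference and machine learning. One is given local access to a convex potential $f$ and must produce a point whose law is close to $\mu\propto e^{-f}$. Its theory has developed in analogy with convex optimization.

In optimization, the value of Hessian information is well understood. Suppose that $f$ is $1$-strongly convex and $\kappa$-smooth, that its Hessian is $M$-Lipschitz, and that its minimizer lies within distance $D$. Up to logarithms, $\min\{\sqrt\kappa,(MD)^{2/7}\}$ second-order queries are sufficient and, in high dimension, necessary [MS13, ASS19].

Work on sampling with Hessians follows two main lines. The first linearizes the drift of a Langevin diffusion over each step, as in Ozaki's scheme [Dal17, DK19, DR20]. This improves the dependence on the accuracy but keeps a power of $\kappa$. For example, the analysis in [DK19] gives $\widetilde O(\kappa^2+M\sqrt d/\varepsilon)$ steps for Wasserstein error $\varepsilon\sqrt d$. The second line uses the Hessian as a metric. The Newton–Langevin diffusion converges at a rate independent of $\kappa$ [CLL+20], but guarantees for its discretizations need self-concordance-type conditions and an oracle that inverts $\nabla f$ [AC21, LTVW22].

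Less is known about lower bounds. In dimension one, $\Theta(\log\log\kappa)$ queries are needed in total variation, even with Hessians [CGL+22]. The polynomial lower bounds of [CDL+24] use Gaussian targets, which one Hessian query reveals. These results leave open whether sampling admits a Newton-type method whose cost is essentially free of both $\kappa$ and $d$, and what the optimal cost is if it does not.

We answer both questions for the scale-free criterion $\mathsf W_2\le\varepsilon\sqrt d$ used, for instance, in [SL19]. Our contributions are the following.

- In Section 3, we reduce sampling to $\mathrm{poly}(\log\kappa,1/\varepsilon)$ convex minimizations and Hessian evaluations (Theorem 1). The count does not depend on $d$, and the Hessian need not be Lipschitz.
- In Section 4, we deduce a query bound for oracles of every order $p\ge2$ (Theorem 2). We then prove a matching lower bound for all randomized algorithms (Theorem 3).

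Thus sampling with a *known* minimizer costs as much as finding an *unknown* minimizer at distance $\sqrt d$. To our knowledge, these are the first matching bounds for high-dimensional sampling with Hessians. They match for fixed $\varepsilon$, or when $1/\varepsilon$ is polylogarithmic. We do not determine the optimal dependence on $\varepsilon$.

**More Related Work.** With gradients alone, the randomized midpoint method meets our criterion in $\widetilde O(\kappa^{7/6}\varepsilon^{-1/3}+\kappa\varepsilon^{-2/3})$ queries [SL19]. In total variation, $d^{o(1)}$ queries suffice for $\kappa\le2$ [Ope26], and $\kappa^{1+o(1)}d^{o(1)}$ suffice in general [GYH+26]. See also [CCRZ26, ZS26] for first-order complexity. Methods from convex geometry avoid powers of $\kappa$, at a cost superlinear in $d$ [LV07].

Several of our ingredients have precedents. Langevin sampling of a Moreau envelope is studied in [DMP18], and sampling through randomly perturbed optimization in [BSHL14]. Rounding by repeatedly stretching a subspace appears in [JLLV21], where covariances are estimated from samples. Our analysis of the rounding is modeled on the $\ell$-position and Pisier's $K$-convexity estimate [Pis89]. Lemma 5 is a vector-valued form of the power-series argument of [DNS22]. The lower bound uses a chain scaled as in [ASS19] and hidden by a random rotation as in [WS16, GKNS21].

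**Outline.** Section 2 defines the model and the sampler. Sections 3 and 4 state the results, and Section 5 discusses their limits. The proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or symmetric tensor, and $\|\cdot\|_F$ for the Frobenius norm. For matrices, $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. The law of $X$ is $\mathcal L(X)$, and $\mathsf W_2$ is the quadratic Wasserstein distance. The letter $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O,\widetilde\Theta$ hide polylogarithmic factors.

## 2 Background and Our Setting

**Framework.** The target is $\mu\propto e^{-f}$ on $\mathbb R^d$. We normalize the strong convexity constant to one.

**Assumption 1.** The potential $f$ is $C^2$, with $I\preccurlyeq\nabla^2f\preccurlyeq\kappa I$, $f(0)=0$ and $\nabla f(0)=0$.

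Integration by parts gives $\mathbb E_\mu|X|^2\le d$ and $\mathbb E_\mu|X|^4\le3d^2$. Returning the minimizer therefore has error at most $\sqrt d$, and $\varepsilon$ measures the error relative to this scale.

**Assumption 2.** For an integer $p\ge2$, the potential is $C^p$ and $\|\nabla^pf(x)-\nabla^pf(y)\|\le M|x-y|$ for all $x,y$.

A query at $x$ returns $f(x),\nabla f(x),\dots,\nabla^pf(x)$. Let $\mathsf Q_p(d,\kappa,M,\varepsilon)$ be the least $N$ for which a randomized algorithm makes at most $N$ queries and returns $X$ with $\mathsf W_2(\mathcal L(X),\mu)\le\varepsilon\sqrt d$, for every $f$ satisfying both assumptions.

**Proximal Problems.** A *proximal problem of size $n$* is
$$\min_{x\in(\mathbb R^d)^n}\ \sum_{j=1}^nf(x_j)+q(x),\tag{2.1}$$
where $q$ is a known convex quadratic. For an invertible matrix $B$ and $\lambda>0$, define the Moreau envelope
$$g_B(y)=\min_u\Big\{f(Bu)+\frac{|u-y|^2}{2\lambda}\Big\}.$$
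Its minimizer $u$ is found by a proximal problem of size one. Linearizing the optimality condition gives
$$\nabla g_B(y)=\frac{y-u}{\lambda},\qquad \nabla^2g_B(y)=A(I+\lambda A)^{-1},\qquad A=B^\top\nabla^2f(Bu)B.\tag{2.2}$$
The matrix $\nabla^2g_B$ lies between $0$ and $I/\lambda$, whatever $\kappa$ is. Its average can therefore be estimated from few Hessian queries.

For $z\in(\mathbb R^d)^n$, let
$$m_B(z)=\arg\min_{m\in\mathbb R^d}\sum_{j=1}^ng_B(z_j+m).$$
Let $\Pi$ be the orthogonal projection onto $E=\{z:\sum_jz_j=0\}$, and let $B$ act blockwise. Suppose that $x$ solves (2.1) with $q(x)=|\Pi(B^{-1}x-z)|^2/(2\lambda)$. Then $m_B(z)$ is the average of the vectors $B^{-1}x_j-z_j$.

**The Sampler.** Set $1/\omega=\lceil C_0\max\{1/\varepsilon,\log(e\kappa)\}\rceil$, where $C_0$ is a large absolute constant. In particular,
$$\log(\kappa\,\omega^{-100})\le1/\omega.\tag{2.3}$$
The other parameters are
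$$\delta=\omega^3,\quad\lambda=\omega^{10},\quad t=\omega^{28},\quad h=\omega^{88},\quad n=\omega^{-50},\quad T=\omega^{-117}.$$

- **Stage 1: Rounding.** Start with $B=\kappa^{-1/2}I$ and repeat the following steps.

  **Step 1.** Draw fresh independent $\xi_1,\dots,\xi_n,\xi_1',\dots,\xi_n'$. Compute
  $$\hat m=m_B(\xi_1,\dots,\xi_n),\qquad\hat H=\frac1n\sum_j\nabla^2g_B(\hat m+\xi'_j).$$
  **Step 2.** Let $P$ be the spectral projector of $\hat H$ for eigenvalues at most $2$. If $\operatorname{rank}P\le\delta d$, end the stage. Otherwise replace $B$ by $B(I+\lambda P)$.

- **Stage 2: Recentered Langevin iteration.** On $E$, define
  $$U(z)=\sum_jg_B\big(z_j+m_B(z)\big)+\frac t2|z|^2.$$
  With $x$ as above, $\nabla U(z)=\Pi(z-B^{-1}x)/\lambda+tz$. Starting at $z^0=0$, run
  $$z^{k+1}=z^k-h\nabla U(z^k)+\sqrt{2h}\,\Pi\zeta^k,\qquad k=0,\dots,T-1,$$
  with independent $\zeta^k\sim\mathcal N(0,I_{nd})$. Return $B(z_1^T+m_B(z^T))$, projected onto the centered ball of radius $\sqrt d/\omega$.

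## 3 Wasserstein Analysis of the Reduction

In this section the proximal problems are solved exactly.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\varepsilon\in(0,1]$. The output $X$ of the sampler satisfies*
$$\mathsf W_2(\mathcal L(X),\mu)\le\varepsilon\sqrt d.$$
*The number of proximal problems, their sizes, and the number of Hessian evaluations are all at most $C(\log(e\kappa)/\varepsilon)^C$, for an absolute constant $C$.*

Stage 1 stretches a Gaussian until the envelope has substantial average curvature in almost every direction, while keeping its expected value small. The error of Stage 2 then has four parts.

- The **smoothing error** comes from replacing $f$ by its envelope. It is small because the Gaussian has small expected energy (Proposition 8).
- The **confinement error** comes from the term $t|z|^2/2$. It is small because few flat directions remain (Proposition 9).
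- The **recentering error** comes from minimizing over the common shift instead of sampling it. This affects only $d$ of the $nd$ coordinates.
- The **discretization error** is that of a Langevin iteration for $U$, whose condition number is at most $2/(\lambda t)$.

The common shift may remain badly conditioned. Finding it is left entirely to the optimizer.

## 4 Second- and Higher-order Oracle Complexity

Define
$$\Gamma=\min\Big\{\sqrt\kappa,\ \big(Md^{(p-1)/2}\big)^{2/(3p+1)}\Big\}.$$

### 4.1 Upper Bound

The minimizers used by the sampler have norm $\sqrt d\cdot\mathrm{poly}(1/\omega)$ with high probability. Adding a quadratic does not change $M$. Optimal optimization methods therefore give the following bound.

**Theorem 2.** *For all $p\ge2$ and $\varepsilon\in(0,1]$,*
$$\mathsf Q_p(d,\kappa,M,\varepsilon)\le C_p\,(1+\Gamma)\Big(\frac{\log(e\kappa)}{\varepsilon}\Big)^{C}\log(2+M+d),$$
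*where $C$ is absolute and $C_p$ depends only on $p$.*

### 4.2 Lower Bound

**Theorem 3.** *There are an absolute constant $\varepsilon_0>0$ and constants $c_p>0$ such that, for all $\varepsilon\le\varepsilon_0$,*
$$\mathsf Q_p(d,\kappa,M,\varepsilon)\ge\Big\lfloor c_p\min\big\{\Gamma,\ (d/\log(ed))^{1/3}\big\}\Big\rfloor.$$
*The bound holds even if each query returns the derivatives of all orders.*

In the hard instance, one half of the coordinates has norm zero at the minimizer but norm of order $\sqrt d$ under $\mu$. This norm pulls on a chain of hidden directions in the other half. The pull moves the mean of $\mu$ along the entire chain, while each query reveals at most one link.

**Corollary 4.** *Fix $p\ge2$ and $\varepsilon\le\varepsilon_0$. If $\Gamma\le(d/\log(ed))^{1/3}$, then $1+\mathsf Q_p=\widetilde\Theta(1+\Gamma)$. In particular,*
$$\mathsf Q_2(d,\kappa,1,\varepsilon)=d^{1/7+o(1)}\qquad\text{for }d^{2/7}\le\kappa\le\exp(d^{o(1)}).$$

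Hessians thus reduce the dependence on $\kappa$ to a polylogarithm. However, no finite order of derivatives removes the polynomial dependence on $\kappa$ and $d$ at the same time.

## 5 Discussion

The exponent $C$ is large, and we have not tried to reduce it. The sampler establishes a complexity bound and is not proposed for practical use.

Our upper bound is polynomial in $1/\varepsilon$ and gives no total variation guarantee. It remains open whether $\Gamma$ is also the right complexity at high accuracy.

Finally, the restriction $\Gamma\le(d/\log(ed))^{1/3}$ comes from hiding the chain in $d$ dimensions. The upper bound holds beyond this range, but we do not know how far it stays tight.

## A Proofs for Section 3

We use Gaussian integration by parts, the Gaussian Poincaré and concentration inequalities, and the following standard results.

- **(F1)** If $\nu$ is $\alpha$-strongly log-concave, then $\operatorname{Cov}(\nu)\preccurlyeq I/\alpha$ and $\mathsf W_2^2(\rho,\nu)\le\frac2\alpha\mathrm{KL}(\rho\|\nu)$ for every $\rho$ [BGL14].
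- **(F2)** Between two laws with densities and finite second moments, the Brenier map is the gradient of a convex function and maximizes $\mathbb E\langle X,Y\rangle$ among couplings. If the source potential has Hessian at most $\beta I$ and the target potential has Hessian at least $\alpha I$, the map is $\sqrt{\beta/\alpha}$-Lipschitz (Caffarelli's theorem; see [CP23]).
- **(F3)** If $Y$ has finite second moment and $O_s=\sqrt s\,Y+\xi$ with $\xi$ independent of $Y$, then $I(Y;O_t)=\frac12\int_0^t\mathbb E\operatorname{tr}\operatorname{Cov}(Y\mid O_s)\,ds$ [GSV05].
- **(F4)** For $V\ge0$, $-\log\mathbb E_\nu e^{-V}=\min_\rho\{\mathrm{KL}(\rho\|\nu)+\mathbb E_\rho V\}$. The minimum is attained at $\rho\propto e^{-V}\nu$.
- **(F5)** Consider an $\alpha$-strongly convex, $\beta$-smooth potential in dimension $k$. Started at its minimizer, $T$ Langevin steps of size $h\le2/(\alpha+\beta)$ have $\mathsf W_2$ error at most $(1-\alpha h)^T\sqrt{k/\alpha}+2(\beta/\alpha)\sqrt{hk}$ [DK19, Theorem 1].

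Call $B$ *admissible* if $\kappa^{-1}I\preccurlyeq BB^\top\preccurlyeq\lambda^{-1}I$. For such $B$, put
$$F(u)=f(Bu),\qquad F_s(y)=\min_u\Big\{F(u)+\frac{|u-y|^2}{2s}\Big\}\quad(0<s\le\lambda),$$
with $F_0=F$ and $g=g_B=F_\lambda$. Then $0\le F_s\le F$, $F_s(0)=0$ and $\partial_sF_s=-\frac12|\nabla F_s|^2$. Formula (2.2) gives
$$\frac1{2\kappa}I\preccurlyeq\nabla^2F_s\preccurlyeq\min\Big\{\frac1s,\frac\kappa\lambda\Big\}I.\tag{A.1}$$
It also shows that the Hessian of $x\mapsto g(B^{-1}x)$ has the form $((\nabla^2f)^{-1}+\lambda BB^\top)^{-1}$. Hence
$$x\mapsto g(B^{-1}x)\ \text{ is }\tfrac12\text{-strongly convex}.\tag{A.2}$$

Let $Z_s=\int e^{-F_s}$, $\nu_s=e^{-F_s}/Z_s$ and $\nu=\nu_\lambda$. For $Y\sim\nu_s$, integration by parts and convexity give
$$\mathbb E\nabla F_s(Y)=0,\quad\mathbb E[\nabla F_s(Y)\nabla F_s(Y)^\top]=\mathbb E\nabla^2F_s(Y),\quad\mathbb EF_s(Y)\le\mathbb E\langle Y,\nabla F_s(Y)\rangle=d.\tag{A.3}$$
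Finally, define
$$m_*=\arg\min_m\mathbb Eg(m+\xi),\qquad\mathcal E_B=\mathbb Eg(m_*+\xi),\qquad H_B=\mathbb E\nabla^2g(m_*+\xi).$$

We need two auxiliary lemmas, which are proved in Appendix C. For random vectors, write $\operatorname{cov}(a,b)=\mathbb E\langle a-\mathbb Ea,b-\mathbb Eb\rangle$ and $\operatorname{var}(a)=\operatorname{cov}(a,a)$.

**Lemma 5.** *Let $a=a(\xi)$ and $b=b(\xi)$ be square-integrable gradients of convex functions. For every integer $N\ge1$,*
$$\big\langle\mathbb E[a\xi^\top],\mathbb E[b\xi^\top]\big\rangle\le4N^2\Big(\operatorname{cov}(a,b)+2^{-N}\sqrt{\operatorname{var}(a)\operatorname{var}(b)}\Big).$$

We always take $N=1/\omega$. By (2.3), $2^{-N}\le\sqrt s$ for every $s\ge\omega^{100}/\kappa$.

**Lemma 6.** *For admissible $B$, the matrix computed in Step 1 satisfies $\|\hat H-H_B\|_F^2\le\delta d/4$ with probability $1-O(\omega^{26})$.*

### A.1 The Rounding Stage

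Call an admissible $B$ *balanced* if $\mathcal E_B\le4d/\omega$ and $H_B$ has at most $2\delta d$ eigenvalues below $1$.

**Proposition 7.** *Stage 1 always ends within $\omega^{-14}$ rounds, and all its matrices are admissible. The final matrix is balanced with probability $1-O(\omega^{12})$.*

**Proof.** *Admissibility and termination.* Let $B$ be admissible and $S=B^\top B$. By (2.2) and the operator monotonicity of $A\mapsto A(I+\lambda A)^{-1}$,
$$\hat H\succcurlyeq S(I+\lambda S)^{-1}\succcurlyeq S/2.\tag{A.4}$$
Thus $\|BPB^\top\|=\|PSP\|\le4$. The update $B'=B(I+\lambda P)$ adds $(2\lambda+\lambda^2)BPB^\top$ to $BB^\top$. So $BB^\top$ increases, and its norm grows by at most $12\lambda$. Since $1+12\lambda\omega^{-14}\le1/\lambda$, the first $\omega^{-14}$ updates preserve admissibility.

An update of rank $k>\delta d$ raises $\log\det B$ by $k\log(1+\lambda)\ge\lambda k/2>\omega^{13}d/2$. Among admissible matrices, the total increase is at most $\frac d2\log(\kappa/\lambda)\le d/(2\omega)$. Therefore there are fewer than $\omega^{-14}$ updates, and their ranks satisfy
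$$\lambda\sum k\le d/\omega.\tag{A.5}$$

*Energy.* By Lemma 6 and a union bound, with probability $1-O(\omega^{12})$ every round satisfies
$$\|\hat H-H_B\|_F^2\le\delta d.\tag{A.6}$$
Assume this event. In an update of rank $k>\delta d$,
$$\langle P,H_B\rangle\le2k+\sqrt{k\delta d}\le3k.$$
Since $(I+\lambda P)^{-1}$ is a contraction, a change of variable in the envelope gives $g_{B'}(y)\le g_B((I+\lambda P)y)$. Use the shift $(I+\lambda P)^{-1}m_*$ in the definition of $\mathcal E_{B'}$. The $\lambda^{-1}$-smoothness of $g_B$ and Gaussian integration by parts then give
$$\mathcal E_{B'}\le\mathbb Eg_B(m_*+\xi+\lambda P\xi)\le\mathcal E_B+\lambda\langle P,H_B\rangle+\frac{\lambda k}2\le\mathcal E_B+\frac72\lambda k.$$
Initially $\mathcal E_B\le d/2$. By (A.5), the final energy is at most $4d/\omega$.

*Curvature.* In the last round, $\hat H$ has at most $\delta d$ eigenvalues that are at most $2$. By (A.6) and the Hoffman–Wielandt inequality, the ordered eigenvalues of $\hat H$ and $H_B$ differ by more than $1$ in at most $\delta d$ positions. Hence $H_B$ has at most $2\delta d$ eigenvalues below $1$. ∎

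### A.2 The Smoothing and Confinement Errors

**Proposition 8.** *If $B$ is balanced, then $\mathrm{KL}(\nu_0\|\nu)\lesssim\omega^2d$.*

**Proof.** Put $\mathcal I(s)=\mathbb E_{\nu_s}|\nabla F_s|^2=\mathbb E_{\nu_s}\operatorname{tr}\nabla^2F_s$. Since $F_\lambda\le F$,
$$\mathrm{KL}(\nu_0\|\nu)\le\log\frac{Z_\lambda}{Z_0}=\frac12\int_0^\lambda\mathcal I(s)\,ds.\tag{A.7}$$
Let $s_0=\lambda^2/\kappa$. By (A.1), the integral over $[0,s_0]$ is at most $\lambda d$.

Fix $s\in[s_0,\lambda]$ and let $Y\sim\nu_s$. Let $a$ be the Brenier map from $\mathcal N(0,I)$ to the law of $\nabla F_s(Y)$, and set $A=\mathbb E[a(\xi)\xi^\top]$. By (A.1), (A.3) and Cauchy–Schwarz,
$$\mathbb Ea=0,\qquad\operatorname{var}(a)\le d/s,\qquad\|A\|\le s^{-1/2}.$$
The convex conjugates satisfy $F^*\le F_s^*$, so
$$\mathbb EF^*(a)\le\mathbb E\big[\langle Y,\nabla F_s(Y)\rangle-F_s(Y)\big]\le d.$$

We first bound $\operatorname{tr}A$ from below. Let $S$ be the Brenier map from $\mathcal N(0,I)$ to $\nu_s$. Applying (F2) in both directions shows that $S$ is Lipschitz and $\nabla S\succcurlyeq\sqrt s\,I$ almost everywhere. The optimality of $a$ gives
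$$\operatorname{tr}A\ge\mathbb E\langle\nabla F_s(S(\xi)),\xi\rangle=\mathbb E\langle\nabla^2F_s(S(\xi)),\nabla S(\xi)\rangle\ge\sqrt s\,\mathcal I(s).\tag{A.8}$$

For an upper bound, consider the proximal point
$$b(\xi)=m_*+\xi-\lambda\nabla g(m_*+\xi).$$
It is a $1$-Lipschitz gradient of a convex function. Thus $\operatorname{var}(b)\le d$, and $\mathbb E[b\xi^\top]=I-\lambda H_B$. Moreover, $F(b)\le g(m_*+\xi)$. Fenchel's inequality yields
$$\operatorname{cov}(a,b)=\mathbb E\langle a,b\rangle\le\mathbb EF^*(a)+\mathbb EF(b)\le d+\mathcal E_B.$$
Lemma 5 therefore gives $\langle A,I-\lambda H_B\rangle\lesssim\omega^{-3}d$. Also, $|\nabla g|^2\le2g/\lambda$ implies
$$\lambda\operatorname{tr}H_B=\lambda\,\mathbb E\langle\nabla g(m_*+\xi),\xi\rangle\le\sqrt{2\lambda\mathcal E_Bd}\lesssim\omega^4d.$$
Since $H_B\succcurlyeq0$, it follows that $\operatorname{tr}A\lesssim\omega^{-3}d+\omega^4d/\sqrt s$. Together with (A.8), this gives
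$$\mathcal I(s)\lesssim\frac{\omega^{-3}d}{\sqrt s}+\frac{\omega^4d}{s}.$$
The integral over $[s_0,\lambda]$ is $O(\omega^{-3}\sqrt\lambda\,d+\omega^4d\log(\kappa/\lambda))=O(\omega^2d)$. Substituting into (A.7) completes the proof. ∎

**Proposition 9.** *If $B$ is balanced, there is $c\in\mathbb R^d$ such that*
$$\Psi:=-\log\mathbb E_{Y\sim\nu}\,e^{-t|Y-c|^2/2}\lesssim\omega^2d.$$

**Proof.** Let $Y\sim\nu$, $O_s=\sqrt s\,Y+\xi$ and $C_s=\mathbb E\operatorname{Cov}(Y\mid O_s)$. Each posterior is $(s+\frac1{2\kappa})$-strongly log-concave. By (F1), its covariance is at most $\min\{1/s,2\kappa\}I$.

Fix $s\in[t/\kappa,t]$ and $y\in\mathbb R^d$. Define
$$a(\xi)=\nabla g(m_*+\xi),\qquad b_y(\xi)=\mathbb E[Y\mid O_s=o]\big|_{o=\sqrt s\,y+\xi}.$$
The definition of $m_*$ gives $\mathbb Ea=0$. Also $\mathbb E[a\xi^\top]=H_B$ and $\operatorname{var}(a)\le d/\lambda^2$. The Jacobian of $b_y$ is $\sqrt s$ times the posterior covariance. Hence $b_y$ is the gradient of a convex function, and $\operatorname{var}(b_y)\le d/s$. Since $g$ is convex and nonnegative,
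$$\operatorname{cov}(a,b_y)=\mathbb E\langle a,b_y-m_*-\xi\rangle+\operatorname{tr}H_B\le\mathbb Eg(b_y)+d/\lambda.$$

Apply Lemma 5 and average over $y\sim\nu$. By Jensen's inequality and (A.3), the average of $\mathbb Eg(b_y)$ is at most $\mathbb Eg(Y)\le d$. We obtain
$$\sqrt s\,\langle H_B,C_s\rangle\lesssim\omega^{-2}d/\lambda=\omega^{-12}d.$$
Let $Q$ be the spectral projector of $H_B$ for eigenvalues below $1$. Then $I\preccurlyeq H_B+Q$ and $\operatorname{rank}Q\le2\delta d$, so
$$\operatorname{tr}C_s\lesssim\frac{\omega^{-12}d}{\sqrt s}+\frac{\delta d}s.$$
For $s\le t/\kappa$ we use $\operatorname{tr}C_s\le2\kappa d$. By (F3),
$$I(Y;O_t)+\frac t2\operatorname{tr}C_t\lesssim td+\omega^{-12}\sqrt t\,d+\delta d\log(e\kappa)\lesssim\omega^2d.$$
The left side is the average of $\mathrm{KL}(\rho\|\nu)+\frac t2\operatorname{tr}\operatorname{Cov}(\rho)$ over the posteriors $\rho=\mathcal L(Y\mid O_t)$. Choose a posterior whose value is at most this average, let $c$ be its mean, and apply (F4). ∎

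### A.3 Proof of Theorem 1

The operation counts follow from Proposition 7 and the choice of parameters. To bound the error, first condition on a balanced $B$.

Write $G(y)=\sum_jg(y_j)$. For $z\in E$, let $y(z)=(z_j+m_B(z))_j$ and $\bar G(z)=G(y(z))$. Thus $\bar G(z)$ is the minimum of $G$ over $z+E^\perp$. The function $\bar G$ is convex and $\lambda^{-1}$-smooth, with $\nabla\bar G(z)=\nabla G(y(z))\in E$, and $U=\bar G+\frac t2|\cdot|^2$.

**Recentering error.** Let $z$ have density $e^{-U}/Z_U$ on $E$. Let $\zeta$ be an independent standard Gaussian on the $d$-dimensional space $E^\perp$, and put $y'=y(z)+\sqrt\lambda\,\zeta$. With $\operatorname{Ent}$ denoting differential entropy,
$$\mathbb EG(y')\le\mathbb EU(z)+\frac d2,\qquad\operatorname{Ent}(y')=\operatorname{Ent}(z)+\frac d2\log(2\pi e\lambda).$$
Since $\mathbb EU(z)-\operatorname{Ent}(z)=-\log Z_U$,
$$\mathrm{KL}(\mathcal L(y')\|\nu^{\otimes n})\le-\log Z_U-\frac d2\log(2\pi\lambda)+n\log Z_\lambda.$$
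By (A.1), $\int_{E^\perp}e^{-G(z+w)}dw\le(4\pi\kappa)^{d/2}e^{-\bar G(z)}$. With $c$ from Proposition 9, we also have $|\Pi y|^2\le\sum_j|y_j-c|^2$. Therefore
$$(4\pi\kappa)^{d/2}Z_U\ge\int e^{-G(y)-t|\Pi y|^2/2}\,dy\ge Z_\lambda^ne^{-n\Psi}.$$
The blocks of $y'$ are exchangeable, and relative entropy with respect to a product measure is superadditive. Hence
$$\mathrm{KL}(\mathcal L(y_1')\|\nu)\le\Psi+\frac d{2n}\log\frac{2\kappa}\lambda\lesssim\omega^2d.$$

The image of $\nu_0$ under $B$ is $\mu$. By (A.2), the image of $\nu$ is $\frac12$-strongly log-concave. Apply (F1) to the last display and to Proposition 8, and note that $\mathbb E|\sqrt\lambda B\zeta_1|^2\le d/n$. The triangle inequality gives
$$\mathsf W_2\big(\mathcal L(By_1(z)),\mu\big)\lesssim\omega\sqrt d.\tag{A.9}$$

**Discretization error.** The potential $U$ is $t$-strongly convex, $2/\lambda$-smooth and minimized at $0$. By (F5),
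$$\mathsf W_2(\mathcal L(z^T),\mathcal L(z))\lesssim\Big(\frac{e^{-1/\omega}}{\sqrt t}+\frac{\sqrt h}{\lambda t}\Big)\sqrt{nd}\lesssim\omega^6\sqrt{nd}.$$
For $v,v'\in E$, property (A.2) and $\nabla G(y(\cdot))\in E$ give
$$\tfrac12|By(v)-By(v')|^2\le\langle\nabla\bar G(v)-\nabla\bar G(v'),v-v'\rangle\le|v-v'|^2/\lambda.\tag{A.10}$$
The laws of $By(z^T)$ and $By(z)$ are therefore within $O(\omega\sqrt{nd})$. Both are exchangeable. Selecting a uniformly random block in an optimal coupling shows that their first marginals are within $O(\omega\sqrt d)$. So (A.9) also holds with $z^T$ in place of $z$.

**Projection and failure probability.** The final projection is $1$-Lipschitz. It moves a sample of $\mu$ by at most $\omega^2\mathbb E_\mu|X|^4/d\le3\omega^2d$ in mean square. If $B$ is not balanced, the squared Wasserstein error is still $O(d/\omega^2)$, and this has probability $O(\omega^{12})$. Averaging over $B$ gives $\mathsf W_2(\mathcal L(X),\mu)\lesssim\omega\sqrt d$. This is at most $\varepsilon\sqrt d$ when $C_0$ is large. ∎

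## B Proofs for Section 4

### B.1 Proof of Theorem 2

We run the sampler with two changes. Each proximal problem is solved only to within Euclidean distance $\tau$ of its minimizer. In addition, the algorithm stops and returns $0$ if any $d$-dimensional Gaussian vector that it draws has norm above $\sqrt d/\omega$.

There are at most $\omega^{-170}$ such vectors, so stopping has probability at most $\omega^4$. Compared with a run that continues using exact solutions, it adds at most $\omega\sqrt d$ to the Wasserstein error.

**Effect of inexact solutions.** The Hessian of $f$ is $C_p(\kappa+M)$-Lipschitz. For $p=2$ this is Assumption 2. For $p>2$ it follows from the Landau–Kolmogorov inequality applied to $s\mapsto\langle v,\nabla^2f(x+sw)v\rangle$, for unit vectors $v,w$.

In a round of Stage 1, the error in $\hat m$ is at most $\sqrt\kappa\,\tau$. Proximal maps are $1$-Lipschitz, so the points at which $\nabla^2f$ is evaluated move by at most $2\sqrt{\kappa/\lambda}\,\tau$. The map $A\mapsto A(I+\lambda A)^{-1}$ is $1$-Lipschitz on positive semidefinite matrices. Hence $\hat H$ changes by at most $C_p(\kappa+M)\sqrt{\kappa d}\,\lambda^{-3/2}\tau$ in Frobenius norm. Inequality (A.4) holds wherever the Hessians are evaluated, and (A.6) follows from the slack in Lemma 6 once $\tau$ is small. The proof of Proposition 7 uses nothing else about $\hat H$.

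In Stage 2, each gradient has error at most $\sqrt\kappa\,\tau/\lambda$. The exact gradient step is a $(1-th)$-contraction, so the iterates change by at most $\sqrt\kappa\,\tau/(\lambda t)$. By (A.10), the output changes by at most $\sqrt{2\kappa}\,\tau/(\lambda^{3/2}t)+\tau$.

Thus some $\tau$ with $\log(1/\tau)\le C_p\log(\kappa(1+M)d/\omega)$ preserves the error bound $O(\omega\sqrt d)$.

**Location of the minimizers.** Every quadratic $q$ used by the sampler is nonnegative. Its minimizer $x$ therefore satisfies $|x|^2\le2\sum_jf(x_j)$, which is at most twice the optimal value.

For the problem defining $m_B(z)$, that value is at most $|z|^2/(2\lambda)$. In Stage 2, the gradient step is a contraction fixing $0$. So $|z^k|$ is at most the sum of the norms of the noise terms and of the accumulated gradient errors.

For the problems of size one, the optimal value is $g(\hat m+\xi_j')$. The function $\sqrt g$ is $\lambda^{-1/2}$-Lipschitz, and the exact shift satisfies $g(\hat m+\xi_1)\le\sum_j|\xi_j|^2/(2\lambda)$.

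Consequently, unless the algorithm has stopped, every minimizer has norm at most $D=\omega^{-C}\sqrt d$.

**Cost of one problem.** The objective in (2.1) is $1$-strongly convex, and its $p$-th derivative is $M$-Lipschitz. One evaluation of its derivatives costs at most $n$ queries.

For a convex function with $M$-Lipschitz $p$-th derivative, started within distance $D$ of a minimizer, the methods of [KG22, CHJ+22] reach suboptimality $\eta$ in $C_p(1+(MD^{p+1}/\eta)^{2/(3p+1)})$ evaluations. Taking $\eta=D^2/8$ halves the distance. Restarting reaches distance $\tau$ in
$$C_p\big(1+(MD^{p-1})^{2/(3p+1)}\big)\log(D/\tau)$$
evaluations. Alternatively, the accelerated composite gradient method [Nes13], with $q$ as the known term, needs $O(\sqrt\kappa\log(\kappa d/(\omega\tau)))$ evaluations. Using the better method and multiplying by $n$ and by the number of problems proves the theorem. ∎

### B.2 Proof of Theorem 3

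The notation of this subsection is independent of the sampler. Put $n=\lfloor d/2\rfloor$ and
$$K=2\big\lfloor c_p\min\{\Gamma,(d/\log(ed))^{1/3}\}\big\rfloor,$$
where $c_p$ is small. We may assume $K\ge2$, which forces $d$ to be large. We show that $K/2$ queries do not suffice.

**The instance.** Write $w=(x,z)$ with $x,z\in\mathbb R^n$, and append one further coordinate if $d$ is odd. Fix a smooth convex $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[1,\infty)$. Then $0\le\varphi'\le1$ and $(s-1)_+\le\varphi(s)\le s_+$.

Let $r(x)=\sqrt{1+|x|^2/n}$. This function is convex, with $\nabla^2r\preccurlyeq I/n$ and $\|\nabla^jr\|\le C_jn^{-j/2}$ for $j\ge1$. For orthonormal $v_1,\dots,v_K\in\mathbb R^n$, set $s_i=\sqrt{K/n}\,\langle v_i,x\rangle$ and
$$a_0=A\big(r(z)-1-s_1\big),\qquad a_i=AK(s_i-s_{i+1})-r(x)\quad(1\le i<K).$$
Here $A\ge1$ is an absolute constant chosen below, before $c_p$. Define
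$$f(w)=|w|^2+V(w),\qquad V=n\varphi(a_0)+\frac nK\sum_{i=1}^{K-1}\varphi(a_i).$$

**The assumptions hold.** We have $f\ge0$ and $f(0)=0$. The term $\varphi(a_0)$ is convex. The Hessian of the remaining part of $V$ is at least $-\frac nK\sum_i\varphi'(a_i)\nabla^2r\succcurlyeq-I$. Hence $\nabla^2f\succcurlyeq I$.

Differentiate along any unit direction. Orthonormality gives $\sum_{i\ge1}|a_i'|^2\lesssim K^3/n$ and $|a_0'|^2\lesssim K/n$. For $j\ge2$ we have $|a_i^{(j)}|\le C_jn^{-j/2}$. By the chain rule, the $m$-th derivative of $\varphi(a_i)$ has absolute value at most $C_m(|a_i'|^m+n^{-m/2})$. Summing gives
$$\|\nabla^mV\|\le C_mK^{3m/2-1}n^{1-m/2}\qquad(m\ge2).$$
For $m=2$ this is $CK^2$. For $m=p+1$ it is $C_pK^{(3p+1)/2}n^{-(p-1)/2}$. Both assumptions therefore hold when $c_p$ is small.

**The mean moves along the whole chain.** Let $\gamma=\mathcal N(0,I/2)$. Let $\rho$ be $\gamma$ shifted by $\sqrt{n/K}\sum_iv_i$ in the variable $x$, so that $\mathrm{KL}(\rho\|\gamma)=n$. Under $\rho$, the $s_i$ are independent $\mathcal N(1,K/(2n))$ variables, while $r(z)$ has mean below $2$ and variance at most $1/n$. Thus
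$$\mathbb E_\rho(a_0)_+\le2A\sqrt{K/n},\qquad\mathbb E_\rho(a_i)_+\le A\sqrt{K^3/n}\quad(i\ge1).$$
For small $c_p$ this gives $\mathbb E_\rho V\le n$. By (F4),
$$\mathrm{KL}(\mu\|\gamma)+\mathbb E_\mu V\le2n.\tag{B.1}$$

The set $\mathcal S=\{|z|^2\le c_0n\}$ has $\gamma(\mathcal S)\le(2ec_0)^{n/2}\le e^{-6n}$ for a small absolute $c_0$. Data processing and (B.1) give
$$\mu(\mathcal S)\le\frac{2n+\log2}{6n}\le\frac12.$$
Hence $\mathbb E_\mu r(z)\ge1+2c_1$ for an absolute $c_1\in(0,1)$ that does not depend on $A$. Set $A=8/c_1$.

By (B.1) and $\varphi(s)\ge s-1$, we have $\mathbb E_\mu a_0\le3$. Also $\mathbb E_\mu r(x)\le\sqrt{1+d/n}\le2$. So for every $j\le K$,
$$A\,\mathbb E_\mu(s_1-s_j)=\frac1K\sum_{1\le i<j}\mathbb E_\mu\big(a_i+r(x)\big)\le5.$$
It follows that $\mathbb E_\mu s_j\ge2c_1-8/A=c_1$. Let $u=\sqrt{2/K}\sum_{i>K/2}v_i$, viewed as a unit vector in $\mathbb R^d$. Then
$$\mathbb E_{Y\sim\mu}\langle u,Y\rangle\ge c_1\sqrt{n/2}.\tag{B.2}$$

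**The algorithm does not find $u$.** Draw $(v_i)$ as a uniformly random orthonormal frame. We may assume that the algorithm makes exactly $K/2$ queries, and we regard its output as query number $K/2+1$.

Let $f_j$ be $f$ with the terms $\varphi(a_i)$, $i\ge j$, removed. It depends only on $v_1,\dots,v_j$. Consider the simulated run in which query $j$ is answered using $f_j$. The $x$-part $x^j$ of query $j$ then depends only on the algorithm's randomness and on $v_1,\dots,v_{j-1}$.

Given these, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. By spherical concentration, the event
$$|\langle v_i,x^j\rangle|\le\frac{|x^j|}{2AK^{3/2}}\qquad\text{for all }j\le K/2+1\text{ and }i\ge j$$
fails with probability at most $2K^2\exp(-n/(16A^2K^3))\le\frac12$.

On this event, at query $j$ we have $a_i\le|x^j|/\sqrt n-r(x^j)<0$ for all $i\ge j$. So $f=f_j$ near that query, and the simulated and true runs coincide. By averaging, there is a fixed frame for which the true output $X$ satisfies
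$$|\langle u,X\rangle|\le\frac{|X|}{2AK}\le\frac{c_1}{32}|X|\tag{B.3}$$
with probability at least $\frac12$.

**Conclusion.** Couple $X$ with $Y\sim\mu$ in any way. By (B.2), (F1) and Chebyshev's inequality, $\langle u,Y\rangle\ge c_1\sqrt n/2$ with probability at least $\frac78$. By Markov's inequality, $|Y|\le5\sqrt n$ with probability at least $\frac78$. These two events and (B.3) hold together with probability at least $\frac14$. In that case,
$$2|X-Y|\ge\langle u,Y\rangle-\frac{c_1}{32}|Y|\ge\frac{c_1\sqrt n}4.$$
Therefore $\mathsf W_2(\mathcal L(X),\mu)\ge c_1\sqrt n/16>\varepsilon_0\sqrt d$, with $\varepsilon_0=c_1/32$. ∎

## C Proofs of the Auxiliary Lemmas

### C.1 Proof of Lemma 5

Let $\mathsf T_\theta b(x)=\mathbb Eb(\theta x+\sqrt{1-\theta^2}\,\xi)$. This operator multiplies the $k$-th Hermite component by $\theta^k$. Hence, for $\theta\in[0,1]$,
$$\psi(\theta):=\operatorname{cov}(a,\mathsf T_\theta b)=\sum_{k\ge1}c_k\theta^k,$$
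where
$$c_1=\langle\mathbb E[a\xi^\top],\mathbb E[b\xi^\top]\rangle,\qquad\sum_k|c_k|\le L:=\sqrt{\operatorname{var}(a)\operatorname{var}(b)}.$$

For $\rho\in(0,1)$, the maps $\mathsf T_\rho a$ and $\mathsf T_\rho b$ are smooth with square-integrable Jacobians. They are averages of gradients of convex functions, so these Jacobians are symmetric and positive semidefinite. Comparing Hermite coefficients gives
$$\frac d{d\theta}\psi(\rho^2\theta)=\mathbb E\big\langle\nabla\mathsf T_\rho a,\ \mathsf T_\theta(\nabla\mathsf T_\rho b)\big\rangle\ge0.$$
Letting $\rho\uparrow1$ shows that $0\le\psi\le\psi(1)=\operatorname{cov}(a,b)$ on $[0,1]$.

On $[0,\frac12]$, the polynomial $\sum_{k\le N}c_k\theta^k$ is therefore bounded in absolute value by $\operatorname{cov}(a,b)+2^{-N}L$. Markov's inequality for polynomials bounds its derivative on this interval by $4N^2$ times that quantity. Its derivative at $0$ is $c_1$. ∎

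### C.2 Proof of Lemma 6

Define
$$R(m)=\big(\mathbb Eg(m+\xi)\big)^{1/2},\qquad\hat R(m)=\Big(\frac1n\sum_jg(m+\xi_j)\Big)^{1/2}.$$
Since $|\nabla g|^2\le2g/\lambda$, the function $\sqrt g$ is $\lambda^{-1/2}$-Lipschitz. So $R$ and $\hat R$ are $\lambda^{-1/2}$-Lipschitz in $m$. As a function of $(\xi_j)$, $\hat R(m)$ has Lipschitz constant $(n\lambda)^{-1/2}=\omega^{20}$. Because $\mathbb E\hat R(m)^2=R(m)^2$, the Poincaré and concentration inequalities give
$$\mathbb P\big(|\hat R(m)-R(m)|>2\omega^{19}\sqrt d\big)\le2e^{-d/(2\omega^2)}.$$

With probability at least $1-e^{-n/2}$, we have $\sum_j|\xi_j|^2\le4nd$. Use $|y|^2/(4\kappa)\le g(y)\le|y|^2/(2\lambda)$ and compare with the shift $0$. On this event, both $\hat m$ and $m_*$ lie in the centered ball of radius $5\sqrt{\kappa d/\lambda}$.

By (2.3), this ball has a net of mesh $\omega^{19}\sqrt{\lambda d}$ with at most $e^{d/\omega}$ points. A union bound shows that $|\hat R-R|\le4\omega^{19}\sqrt d$ on the whole ball, with probability $1-O(e^{-1/\omega})$. Then $R(\h m)\le R(m_*)+8\omega^{19}\sqrt d$. Since $R(m_*)\le\sqrt{d/\lambda}$,
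$$R(\hat m)^2-R(m_*)^2\lesssim\omega^{14}d.$$

Write $H(m)=\mathbb E\nabla^2g(m+\xi)=\mathbb E[\nabla g(m+\xi)\xi^\top]$. The function $g$ is convex and $\lambda^{-1}$-smooth, and $\mathbb E\nabla g(m_*+\xi)=0$. Hence, for every $m$,
$$R(m)^2-R(m_*)^2\ge\frac\lambda2\,\mathbb E|\nabla g(m+\xi)-\nabla g(m_*+\xi)|^2\ge\frac\lambda2\|H(m)-H_B\|_F^2,$$
where the last step is Bessel's inequality. It follows that $\|H(\hat m)-H_B\|_F^2\lesssim\omega^4d$.

Given $\hat m$, the matrix $\hat H$ is an average of $n$ independent matrices with mean $H(\hat m)$ and operator norm at most $1/\lambda$. Thus
$$\mathbb E\|\hat H-H(\hat m)\|_F^2\le\frac d{n\lambda^2}=\omega^{30}d.$$
By Markov's inequality, this squared error exceeds $\omega^4d$ with probability at most $\omega^{26}$. Combining the two bounds gives $\|\hat H-H_B\|_F^2\lesssim\omega^4d$ with probability $1-O(\omega^{26})$. This is at most $\delta d/4$ when $C_0$ is large. ∎
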